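# Optimal Submodular Maximization in Three Expected MapReduce Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For monotone submodular maximization under a cardinality constraint, Liu and Vondrák obtain a $(1/2-o(1))$-approximation in 2 MapReduce rounds and a $(1-1/e-\epsilon)$-approximation in $O(1/\epsilon)$ rounds. They ask whether the number of rounds must grow as $\epsilon\to0$. We show that its expectation need not. With $O(\sqrt{nk})$ memory per machine (for $k\ge\log n$), a simple algorithm achieves expected ratio $1-1/e$ in fewer than 3 expected rounds, and a variant needs only $3-1/e+o(1)$. The machines use demand queries or exhaustive search on the elements they hold. Both resources are needed: with memory $o(\sqrt{nk})$, or with polynomially many value queries, ratio $1-1/e-\epsilon$ takes $\Omega(\epsilon^{-1/5})$ rounds even in expectation.

## 1 Introduction

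For a set function $f:2^V\to\mathbb R^+$, write $f_A(X)=f(A\cup X)-f(A)$, and call $f_A(v)=f_A(\{v\})$ the *marginal* of $v$. The function is *monotone* if all marginals are nonnegative. It is *submodular* if $f_A(v)\ge f_B(v)$ whenever $A\subseteq B$ and $v\notin B$. Given a monotone submodular function on $n$ elements, we wish to approximate
$$OPT=\max\{f(A):A\subseteq V,\ |A|\le k\}.$$
The sequential greedy algorithm achieves the ratio $1-(1-1/k)^k>1-1/e$ [12].

In MapReduce, the main cost is the number of communication rounds. Mirrokni and Zadimoghaddam [11] reach $0.545$ in two rounds by duplicating the data, and about $0.585$ if the last machine searches exhaustively. Barbosa et al. [2] reach $1-1/e-\epsilon$ in $O(1/\epsilon)$ rounds, also with duplication. Liu and Vondrák [10] replace duplication by a shared sample. They obtain $1-(1-\frac1{t+1})^t-o(1)$ in $2t$ rounds, which is about $1/2$ in two rounds and $5/9$ in four. Dey, Chen and Kuhnle [5] make the local computations parallelizable. To our knowledge, every earlier algorithm for $1-1/e-\epsilon$ uses a number of rounds that grows with $1/\epsilon$. Whether constantly many rounds can give $1-1/e$ is raised as an open question in [10].

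**Our contribution.** We remove the dependence on $\epsilon$ by letting the number of rounds be random.

**Theorem 1.** *Let $K=k+\lceil6\ln n\rceil$. There are algorithms on $\lceil\sqrt{n/K}\rceil$ machines of memory $O(\sqrt{nK})$ that always output a set $A$ with $|A|\le k$ and have the following guarantees.*

1. *$\mathbb E f(A)\ge(1-(1-1/k)^k)\,OPT$, and the expected number of rounds is less than $3$. The probability of using at least $t+2$ rounds is at most $1/t!+3n^{-4}$. Each machine runs in polynomial time, using value queries and at most $k$ demand queries.*
2. *With exhaustive local search, $\mathbb E f(A)\ge(1-1/e)\,OPT$, and the expected number of rounds is at most $3-(1-1/k)^k+3n^{-3}$. This is below $2.64$ for large $k$.*

The data is partitioned once, and no estimate of $OPT$ is needed. The ratio is optimal for memory $o(n)$ when $k=\omega(\log n)$ (Section 3).

Theorem 1 differs from the results of [10] in two respects. First, the ratio and the number of rounds are expectations; we do not claim a constant bound on every run. Second, simulating a demand query by value queries takes exponential time. Theorem 6 shows that the second cost is unavoidable, and that the memory cannot be lowered to $o(\sqrt{nk})$.

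The idea is as follows. Suppose our current set is $u$ short of $OPT$, and the best element of a random sample has marginal $\tau$. Adding that element needs no communication and leaves a gap of $u-\tau$. Alternatively, at the cost of a round, we can add the most profitable set at price $\tau$ per element. This leaves a gap of at most $k\tau$, even after accounting for the size of that set. If we take the second option with probability $1/k$, then $\tau$ cancels:
$$(1-\tfrac1k)(u-\tau)+\tfrac1k\,k\tau=(1-\tfrac1k)\,u.$$
This is the recurrence of the sequential greedy algorithm, however poor the sample is.

Several ingredients come from earlier work. Sampling followed by filtering is used in [8, 10] and goes back to Clarkson [4]. Filtering against a whole greedy sequence appears in [2, 3]. Demand queries were applied to cardinality constraints by Badanidiyuru, Dobzinski and Oren [1]. Randomly timed updates appear in a sequential algorithm of Ganz et al., described in [3]. The idea of counting expected rounds is taken from [14], which separates expected from worst-case query adaptivity for unconstrained maximization. Our lower bound adapts the layered functions of Li, Liu and Vondrák [9] and the smoothing technique of Vondrák [13].

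**Open question.** What is the least expected number of rounds for ratio $1-1/e$? If a single machine of memory $o(n)$ must produce the output, it is at least $2-1/e-o(1)$. Indeed, one round achieves ratio $o(1)$ on $f(A)=|A\cap O|$ for a random $k$-set $O$. Theorem 1 is within one round of this bound. We do not know whether the mean can be 2.

### 1.1 The MapReduce Model

We follow the variant of the model of Karloff et al. [7] used in [10]. In a round, every machine computes locally and then sends messages, which arrive in the next round. Memory is counted in elements and numbers. It also bounds what a machine sends and receives in a round. As in [10], a random partition and a common random sample are in place when round 1 starts, and the round that computes the output is counted.

A machine may evaluate $f$ only on sets of elements that it holds. A *demand query* assigns prices to some of these elements and returns a subset maximizing value minus price. Exhaustive search answers such a query within the memory bound, though not within the polynomial time required in [7].

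## 2 A greedy algorithm with random jumps

Fix an optimal set $O$ and let $q=1-1/k$. We assume $K<n$, since otherwise one machine can run the greedy algorithm. Let $m=\lceil\sqrt{n/K}\rceil$. The machines hold the parts $V_1,\dots,V_m$ of a uniformly random balanced partition of $V$. A *sample* contains each element independently with probability $1/m$. All ties are broken by a fixed rule.

### 2.1 A $1-1/e$ approximation in 3 expected rounds

A *state* is a pair $(G,b)$, consisting of a set and a remaining budget, with $|G|+b\le k$. We use three helper functions.

- $\mathrm{Greedy}(S,G,b)$ builds a chain $G=G_0\subseteq\dots\subseteq G_b$. Each step adds an element of $S$ of largest marginal, or nothing if no element of $S$ has positive marginal. The gains are $\tau_i=f(G_{i+1})-f(G_i)$.
- $\mathrm{Filter}$ takes such a chain and returns the *survivors*
$$R=\{v\in V: f_{G_i}(v)>\tau_i\text{ for some }0\le i<b\}.$$
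- $\mathrm{Demand}(R,G,\tau)$ returns a set $X\subseteq R\setminus G$ maximizing $f_G(X)-\tau|X|$. By monotonicity this is one demand query, with price $0$ on $G$ and price $\tau$ on $R\setminus G$.

> **Algorithm 1.** Start a phase from $(\emptyset,k)$. A phase from $(G,b)$ runs as follows.
>
> **Current round, on each machine $j$:**
> Compute $\mathrm{Greedy}(S,G,b)$ for a fresh common sample $S$. Send the survivors $R\cap V_j$, and this machine's share of the next sample, to all machines.
>
> **Next round, identically on each machine:**
> For $i=0,\dots,b-1$, let $X=\mathrm{Demand}(R,G_i,\tau_i)$.
>
> - (a) If $|X|\ge b-i$, output the better of the final sets of $\mathrm{Greedy}(X,G_i,b-i)$ and $\mathrm{Greedy}(R,G_i,b-i)$, and stop.
> - (b) If $0<|X|<b-i$, toss a common coin. With probability $1/k$, *jump*: leave the loop and immediately start a phase from $(G_i\cup X,\ b-i-|X|)$. Otherwise continue.
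> - (c) If $X=\emptyset$, continue.
>
> If the loop finishes, output $G_b$.

One machine tosses the coins in advance and includes them in its messages. We first analyze the algorithm without memory limits.

**Lemma 2.** *At step $i$ of a phase, write $G=G_i$, $\tau=\tau_i$ and $u=OPT-f(G)$. Then*
$$f_G(X)\ge\tau|X|+\max\{0,\ u-k\tau\}.$$

*Proof.* Let $D=(O\cap R)\setminus G$. Every element of $O\setminus D$ has marginal at most $\tau$ with respect to $G$. Hence
$$u\le f_G(O)\le f_G(D)+\tau(k-|D|).$$
Both $D$ and $\emptyset$ are candidates in the demand query. ∎

**Lemma 3.** *Started from a state $(G,b)$, and for any choice of samples, Algorithm 1 outputs a set $A$ with*
$$\mathbb E[OPT-f(A)]\le\Phi(G,b):=q^{\,b}\,(OPT-f(G)).$$

*Proof.* We prove the bound from every step of every phase, by induction on the remaining budget. It is trivial for budget $0$. Consider a step with current set $G$, remaining budget $b\ge1$, gain $\tau$ and gap $u=OPT-f(G)$. Let $x=|X|$. We use Bernoulli's inequality $1-j/k\le q^j$.

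*Case (c).* Lemma 2 gives $u\le k\tau$. The next state has budget $b-1$ and gap $u-\tau\le qu$, so the bound follows by induction.

*Case (b).* By Lemma 2, a jump leaves a gap of at most $\tau(k-x)\le k\tau q^x$. By induction, the expected final gap is at most
$$\frac1k\cdot k\tau q^x\cdot q^{\,b-x}+q\cdot(u-\tau)\,q^{\,b-1}=q^{\,b}u .$$

*Case (a) with $x\le k$.* Lemma 2 gives $f_G(X)\ge\tau x+\frac xk(u-k\tau)=\frac xk u$. The first $x$ greedy gains on $X$ are nonincreasing and sum to $f_G(X)$. So the first $b$ of them sum to at least $\frac bk u$, and the final gap is at most $(1-b/k)u\le q^bu$.

*Case (a) with $x>k$.* Consider a step of the greedy run on $R$. Let $y$ be its total gain so far and $g$ its next gain. We claim that $u-y\le kg$.

If $g\ge\tau$, every element of $V$ has current marginal at most $g$, and the claim follows from submodularity. If $g<\tau$, then $X\subseteq R$ and Lemma 2 give
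$$y+xg\ge f_G(X)\ge\tau x+u-k\tau .$$
Therefore $u-y\le k\tau-x(\tau-g)\le kg$. Each of the $b$ steps thus multiplies the gap by at most $q$. ∎

**Lemma 4.** *Started with budget $b\ge1$, the algorithm makes at most $(b-1)/k$ jumps in expectation. It makes at least $t$ jumps with probability at most $1/t!$.*

*Proof.* Every step lowers the budget, and a coin is tossed only when the budget is at least 2. So the number of jumps is dominated by a binomial variable with parameters $b-1$ and $1/k$. Finally, $\binom{b-1}{t}k^{-t}\le1/t!$. ∎

Algorithm 1 uses two rounds plus one per jump. Next we bound the size of its messages.

**Lemma 5.** *With probability at least $1-3n^{-4}$, every $V_j$ contains at most $16K$ sampled elements and at most $16K$ survivors in every phase.*

*Proof.* Fix a phase and its initial state, and reveal its sample lazily. At each greedy step, scan the elements of positive marginal in decreasing order of marginal. Reveal the membership of each element not examined before, and stop at the first sampled element.

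Sampled elements found earlier already belong to the chain, so they have marginal zero. Hence a scan either ends with a newly revealed success or exhausts its list. Every survivor is examined, and the process ends no later than the $k$-th success.

So $|R|>4Km$ requires fewer than $k$ successes in $4Km$ independent trials of probability $1/m$. By Theorem 9, this has probability at most $e^{-K}$.

The samples, the states and the sets $R$ are independent of the partition. Given $R$ with $|R|\le4Km$, the variable $|R\cap V_j|$ is hypergeometric with mean at most $8K$. The variable $|S\cap V_j|$ is binomial with mean at most $K+1$. Each exceeds $16K$ with probability at most $e^{-K}$. There are at most $n$ phases, so the total failure probability is at most $n(2m+1)e^{-K}\le3n^{-4}$. ∎

**Remaining issues.** We now enforce the memory bound on every run. Each share of a sample is truncated to $16K$ elements. This is harmless, because Lemma 3 allows arbitrary samples.

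A machine with more than $16K$ survivors sends a failure flag instead of them. The machines then finish from the initial state $(G,b)$ of the phase by the ordinary greedy algorithm on $V$, with each machine broadcasting its best element in each round. This leaves a gap of at most $\Phi(G,b)$, so Lemma 3 still holds. It costs at most $k$ extra rounds.

Every machine now stores, sends and receives $O(n/m+mK)=O(\sqrt{nK})$ items per round. The expected number of rounds is at most
$$2+\frac{k-1}{k}+3kn^{-4}<3 .$$
At most one demand query is made for each value of the budget. Lemma 3 applied to $(\emptyset,k)$ gives the ratio, and Lemmas 4 and 5 give the tail bound. This proves part 1 of Theorem 1.

### 2.2 A $1-1/e$ approximation in $3-1/e+o(1)$ expected rounds

Algorithm 1 always collects the survivors of its first phase. With exhaustive search, we can skip this with probability $q^k$. Assume $k\ge2$, since part 1 covers $k=1$.

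> **Algorithm 2.**
>
> **Round 1.** Compute the chain $G_0,\dots,G_k$ of $\mathrm{Greedy}(S,\emptyset,k)$. With probability $q^k$, output $G_k$ and stop. (This coin is distributed with the sample.) Otherwise send the same messages as Algorithm 1.
>
> **Round 2.** Find $X\subseteq R$ with $|X|\le k$ maximizing
> $$\min_{0\le i<k}\big[f(G_i\cup X)+(k-|X|)\tau_i\big].$$
> Let $x=|X|$ and $h=k-x$. If $h=0$, output $X$. Otherwise choose $l\in\{0,\dots,h\}$ with probability proportional to
> $$p_0=\frac{q^kx}{k-1},\qquad p_l=\frac{q^{k-l}}h\quad(1\le l\le h).$$
> If $l=0$, output $G_h\cup X$. Otherwise start a phase of Algorithm 1 from $(G_{h-l}\cup X,\ l)$.

*Proof of Theorem 1, part 2.* Fix the first sample, and suppose for now that the first phase raises no failure flag. The candidate $O\cap R$ shows that
$$OPT\le f(G_i\cup X)+h\tau_i\qquad(0\le i<k).\tag{1}$$
If $h=0$, then $X$ is optimal. The expected gap is then at most $q^kOPT$, and at most two rounds are used. So assume $h\ge1$.

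*The weights sum to at least $1-q^k$.* Let
$$M_h=\frac1h\sum_{l=1}^hq^{-l}=\frac{k(q^{-h}-1)}h=k\ln(1/q)\int_0^1q^{-hz}\,dz .$$
The last form shows that $M_h$ is convex in $h$. Also $M_k=q^{-k}-1$ and $(k-1)(M_k-M_{k-1})=q^{-k}-M_k=1$. Hence $M_h\ge M_k-x/(k-1)$, and
$$\sum_l p_l=q^k\Big(M_h+\frac{x}{k-1}\Big)\ge1-q^k .$$
Round 2 is reached with probability $1-q^k$. So the overall probability of choosing $l$ is at most $p_l$.

*The ratio.* For $l\ge1$, inequality (1) gives
$$p_l\,\Phi(G_{h-l}\cup X,l)\le q^k\tau_{h-l}.$$
For $l=0$, put $u=OPT-f(G_h\cup X)$ and $w=f(G_k)-f(G_h)$. For $h\le i<k$, inequality (1) and submodularity give
$$u\le f(G_i)-f(G_h)+h\tau_i\le w+(h-1)\tau_i .$$
Summing over these $x$ values of $i$ yields $xu\le(k-1)w$, that is, $p_0u\le q^kw$. Since $\Phi\ge0$, Lemma 3 bounds the expected gap by
$$q^k\big(OPT-f(G_k)\big)+q^k\sum_{i<h}\tau_i+q^kw\le q^k\,OPT .$$

*The rounds.* By Lemma 4, the expected number of rounds is at most
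$$1+2(1-q^k)+\frac1h\sum_{l=1}^hq^{k-l}\,\frac{l-1}k .$$
The last term is the average of an increasing sequence, so it is largest for $h=k$. In that case it counts the expected number of successes after the first one in $k$ trials of probability $1/k$. This equals $1-(1-q^k)=q^k$, so the total is at most $3-q^k$.

*Failures.* Lemma 5 applies unchanged. Failures add at most $3n^{-3}$ expected rounds and cost at most $3n^{-4}OPT$. Since $q^k\le e^{-1-1/(2k)}\le 1/e-1/(8k)$, the ratio remains at least $1-1/e$. ∎

## 3 Optimality of the ratio and the resources

The lower bounds hold in a more generous model. In each round, polynomially many machines each hold at most $s$ elements. The sets they hold may depend arbitrarily on random bits and on all answers from earlier rounds. Duplication and communication are otherwise unrestricted. Throughout this section $n\to\infty$, $k=\omega(\log n)$ and $k\le s=o(n)$.

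**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Fix an integer $r\ge2$, and consider an algorithm that uses at most $r/2$ expected rounds on every instance. Suppose that either*

- *(i) $s=o(\sqrt{nk})$, with unlimited local computation, or*
- *(ii) it accesses $f$ only through polynomially many value queries per round.*

*Then, for large $n$, its expected ratio on some instance is at most $1-1/e-c/r^5$.*

The instance has $r$ hidden layers, each of which can be recognized only with the help of the previous one. Stopping before the last layer loses value. To handle expected rounds, we also ensure that continuing past the last layer gains much less than this loss.

Fix a smooth function $\psi$ that vanishes on $(-\infty,1]$, satisfies $\psi(z)\ge\max\{0,z-2\}$, and has bounded first three derivatives. A symmetric mollification of $\max\{0,z-2\}$ will do. Let $a=1/(20r^2)$ and $\delta=10c/r^5$. For $y=(y_0,\dots,y_r)\ge0$, write $|y|=\sum_jy_j$ and define
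$$U(y)=(1-\delta)|y|+\delta r\Big[y_1-\sum_{j=1}^{r-1}a\,\psi\Big(\frac{y_j-y_{j+1}}a\Big)\Big],\qquad P=e^{-U}.$$
Subscripts on $U$ and $P$ denote partial derivatives.

**Lemma 7.** *If $c$ is small enough, then:*

1. *$P(0)=1$ and $\frac1r\sum_{j=1}^rP_j=-P$.*
2. *$P_i\le0$, $P_{ij}\ge0$ and $P_{ijl}\le0$ for all indices.*
3. *If $|y|\le1$, then $U(y)\le1+0.1\delta$. If also $y_r\le a$, then $U(y)\le1-0.8\delta$.*

*Proof.* We have $U(0)=0$. The $\psi$ terms cancel in $\sum_{j=1}^rU_j$, which therefore equals $r$. This gives part 1.

The quantities $|U_i-1|$, $|U_{ij}|$ and $|U_{ijl}|$ are all $O(\delta r/a^2)=O(c)$, with absolute constants. Choose $c$ so that they are at most $0.1$. Then part 2 follows from
$$-P_i=PU_i,\qquad P_{ij}=P(U_iU_j-U_{ij}),$$
$$-P_{ijl}=P(U_iU_jU_l-U_{ij}U_l-U_{il}U_j-U_{jl}U_i+U_{ijl}).$$

Finally, $y_j-y_{j+1}\le a\psi((y_j-y_{j+1})/a)+2a$. By telescoping, the bracket in the definition of $U$ is at most $\min_{j\ge1}y_j+2ar$. Thus
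$$U(y)\le(1-\delta)|y|+\delta r\min_{j\ge1}y_j+0.1\delta .$$
Part 3 follows, since $r\min_{j\ge1}y_j\le|y|$ and $ra\le0.1$. ∎

Let $W_1,\dots,W_r$ be disjoint subsets of $V$, and let $W_0$ be the rest of $V$. Let $D_j\subseteq W_j$ have size $\lfloor k/r\rfloor$ for $1\le j\le r$, and let $O=\bigcup_jD_j$. Put $\mu=\delta/100$, $L=2/\mu$ and $\rho(t)=2(1-e^{-\mu t/2})$. Then $\rho(t)\le\mu t$ and $\rho(L)>1$. Define
$$f^0(A)=\min\Big\{1,\ 1-P\Big(\tfrac{|A\cap W_0|}k,\dots,\tfrac{|A\cap W_r|}k\Big)+\rho\Big(\tfrac{|A|}k\Big)\Big\}.$$
This function does not depend on the sets $D_j$. The next lemma plants $O$ in it.

**Lemma 8.** *There is $\eta>0$, independent of $n$, such that for large $n$ there is a monotone submodular $f:2^V\to[0,1]$ with $f(O)=1$, and with $f(A)=f^0(A)$ whenever $|A\cap O|\le\eta k$ or $|A|\ge Lk$.*

*Proof.* Describe $A$ by the coordinates $y_j=|(A\cap W_j)\setminus O|/k$ and $z_j=|A\cap D_j|/k\in[0,1/r]$, with $z_0=0$. Let $Z=|z|$, and define
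$$F(y,z)=1-P(y+z),\qquad F^*(y,z)=1+\sum_{j=1}^r\Big(\frac1r-z_j\Big)P_j(y).$$
By Lemma 7, both functions vanish at the origin, have nonnegative first derivatives, and have nonpositive second derivatives. Their values and gradients agree when $z=0$. Hence, on the compact domain $|y|+Z\le L+1$,
$$F^*-F=O(Z^2),\qquad\nabla(F^*-F)=O(Z),$$
with constants independent of $n$.

Fix a smooth $\zeta_0:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For small $\nu>0$, let $\zeta(Z)=\zeta_0(\nu\ln2Z)$, with $\zeta(0)=0$. Then $\zeta=0$ for $Z\le\eta:=e^{-1/\nu}/2$, and $\zeta=1$ for $Z\ge1/2$. Moreover, $Z\zeta'$ and $Z^2\zeta''$ are $O(\nu)$.

Set $\tilde F=F+\zeta\cdot(F^*-F)\ge0$. By the product rule, each first or second derivative of $\tilde F$ is within $O(\nu)$ of a convex combination of the corresponding derivatives of $F$ and $F^*$. On $[0,L+1]$, both $\rho'$ and $-\rho''$ are bounded below by a positive constant. So for small enough $\nu$, the function $\tilde F+\rho(|y|+Z)$ has nonnegative first derivatives and nonpositive second derivatives on the domain.

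Let $f=\min\{1,\tilde F+\rho\}$. Truncation preserves monotone submodularity, so $f$ is monotone and submodular on sets of size at most $(L+1)k$. It equals $1$ on all sets of size at least $Lk$, so it is monotone and submodular everywhere. It agrees with $f^0$ as claimed. Finally, at $O$ we have $\tilde F=F^*=1-o(1)$, while $\rho$ is bounded away from zero. Thus $f(O)=1$. ∎

*Proof of Theorem 6.* Let $\ell=\lceil\sqrt{nk}\rceil$ in case (i), and $\ell=\lceil k\sqrt{n/s}\rceil$ in case (ii). In both cases
$$k=o(\ell),\qquad\ell=o(n),\qquad s\ell/n=o(k).$$
In case (i) we also have $s=o(\ell)$.

Choose the disjoint sets $W_1,\dots,W_r$ of size $\ell$ uniformly at random. Then choose each $D_j\subseteq W_j$ uniformly at random, and take $f$ from Lemma 8. The algorithm's random bits are independent of these choices. By Theorem 9, a random intersection of mean $o(k)$ exceeds any fixed multiple of $k$ with probability $e^{-\Omega(k)}=n^{-\omega(1)}$.

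*The optimum stays hidden.* Run the algorithm on $f^0$ for at most $n$ rounds. Given the sets $W_j$, this run is independent of $O$, and any set of size $o(\ell)$ meets $O$ in $o(k)$ elements in expectation. So with probability $1-o(1)$, each of the following sets meets $O$ in at most $\eta k$ elements:

- the output;
- in case (i), every set held by a machine;
- in case (ii), every queried set of size less than $Lk$.

By Lemma 8, the run on $f$ is then identical, and its output has the same value. By Markov's inequality, the run on $f$ exceeds $n$ rounds with probability $o(1)$.

*Each round reveals only one layer.* Let $f^j$ be obtained from $f^0$ by deleting the $\psi$ terms of index at least $j$. It is determined by $W_1,\dots,W_j$. If $|Q\cap W_i|\le ak$ for all $i\ge j$, then $f^j$ and $f^0$ agree on all subsets of $Q$.

Consider a reference run in which round $j$ is answered using $f^j$, for $j\le r-1$. The sets held in round $j$ depend only on $W_1,\dots,W_{j-1}$ and the random bits. Each of them therefore meets each $W_i$ with $i\ge j$ in $O(s\ell/n)=o(k)$ elements in expectation. Likewise, an output produced within $r-1$ rounds meets $W_r$ in $o(k)$ elements in expectation. So with probability $1-o(1)$, the reference run coincides with the run on $f^0$, and any such output $A$ has $|A\cap W_r|\le ak$.

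*The value.* Outside events of probability $o(1)$, Lemma 7 bounds the value of the output by
$$1-e^{-1-0.1\delta}+\mu\le1-1/e+0.05\delta .$$
If the algorithm stops within $r-1$ rounds, the bound improves to
$$1-e^{-1+0.8\delta}+\mu\le1-1/e-0.28\delta .$$
By Markov's inequality, the latter happens with probability at least $1/2$. The expected value is thus at most $1-1/e-0.115\delta+o(1)$. Since $OPT=1$ and $\delta=10c/r^5$, some instance has the claimed ratio. ∎

The same argument recovers the familiar barrier at $1-1/e$ (compare [11]). Take $r=1$, $U(y)=|y|$, $W_1=V$ and any fixed $\mu>0$. Lemma 8 still holds, and the optimum stays hidden for every $s=o(n)$, even with unlimited local computation. So no algorithm with a constant expected number of rounds has ratio above $1-1/e+\mu+o(1)$.

## A Auxiliary Results

**Theorem 9** (Chernoff–Hoeffding bounds [6]). *Let $Y$ be a binomial or hypergeometric random variable. For every $M\ge\mathbb EY$,*
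$$\Pr[Y\ge2M]\le e^{-M/3}.$$
*Moreover, $\Pr[Y\le\mathbb EY/4]\le e^{-\mathbb EY/4}$.*
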